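# Loss Spikes That Never Recover: A Sharp Threshold for Batch-Normalized Logistic Regression on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Fang, Zheng and Zou explain delayed loss spikes in batch-normalized linear models and argue that a negative feedback always brings training back. We determine how far this recovery principle extends for full-batch gradient descent on the logistic loss with linearly separable data. The answer depends on the learning rate $\eta_\alpha$ of the normalization scale, and the critical value is $8$. If $\eta_\alpha<8$, the loss tends to zero for every separable dataset, every weight learning rate and almost every initialization. If $\eta_\alpha>8$, then for every weight learning rate we construct an ill-conditioned separable dataset in three dimensions on which a delayed spike is permanent. With probability arbitrarily close to one under Gaussian initialization, training reaches arbitrarily low loss and zero training error. It then misclassifies almost all samples in a single step, and never again attains the loss of the zero predictor. For all sufficiently large $\eta_\alpha$, permanent failure also occurs on orthonormal data of a suitable size, from an open set of initializations. Without normalization, gradient descent fits separable data at every learning rate. The endpoint $\eta_\alpha=8$ is left open.

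**Keywords:** Loss Spikes, Batch Normalization, Logistic Regression, Training Collapse

## 1 Introduction

Many loss spikes in large-scale training disappear without intervention, while others lead practitioners to restart from a checkpoint (Chowdhery et al. 2023; Molybog et al. 2023). A theory of spikes should say when recovery can be relied on.

Gao et al. (n.d.) study spikes in a linear model followed by batch normalization. They show that the effective learning rate can grow during stable training until the weight direction becomes unstable. The instability then enlarges the weights, which lowers the effective learning rate again. They conclude that this feedback restores stability. Their formal results concern whitened least squares with scale learning rate $\eta_\alpha<1$, and overparameterized logistic regression over a finite horizon with an upper bound on $\eta_\alpha$. A revised version asks which parts of the picture survive without whitening (Gao et al. 2026).

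For the logistic loss on separable data, there are two reasons to expect recovery with no restriction at all. Normalized weights tolerate any learning rate (Arora et al. 2019). Also, the unnormalized problem is solved by gradient descent at every learning rate (Wu et al. 2023b, 2024), so the classical smoothness condition on the step size is unnecessary there.

We show that this expectation is false, and we locate the point where it fails.

- **Recovery below 8.** For $\eta_\alpha<8$, the loss tends to zero on every separable dataset, for every weight learning rate and almost every initialization (Theorem 1).
- **Permanent spikes above 8.** For every $\eta_\alpha>8$ and every weight learning rate, there is an ill-conditioned separable dataset in $\mathbb R^3$ on which most Gaussian initializations reach low loss, spike, and stay above $\log2$ forever (Theorem 2). This is our main result.
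- **Whitening and overparameterization do not guarantee recovery.** For every sufficiently large $\eta_\alpha$, there are orthonormal datasets on which an open set of perfectly classifying initializations never classifies perfectly again (Theorem 3).

These results do not contradict the formal theorems of Gao et al., whose hypotheses restrict $\eta_\alpha$. They show that some such restriction is necessary, and they give the best one for general separable data, apart from the endpoint.

## 2 Related Work

**Convergence with Normalization.** Arora et al. (2019) prove that gradient descent finds approximate stationary points at any weight learning rate, provided the other parameters use a step below the smoothness threshold. For our scale parameter, that threshold is $8$. Their argument assumes global smoothness bounds, which fail here because the scale must diverge for the loss to vanish. Cai et al. (2019) prove convergence for least squares when $\eta_\alpha\le1$. Cao et al. (2023) prove convergence in our model when a uniform-margin solution exists and the initialization and learning rate are small. They also obtain rates, which we do not.

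Theorem 1 needs only separability. Its proof combines the norm-growth argument of Arora et al. with a perceptron argument (Novikoff 1962), a monotone quantity in the spirit of Lyu and Li (2020), and saddle avoidance (Lee et al. 2016).

**Instability with Normalization.** Persistent or repeated instability is known when normalization is combined with weight decay (Li and Arora 2020; Lobacheva et al. 2021; Li et al. 2026). Shuffled mini-batches can also cause divergence (Wu et al. 2023a). Our examples use neither.

**Large Learning Rates.** For unnormalized separable logistic regression, instability is transient (Wu et al. 2023b, 2024), and Wen et al. (2026) study how long it lasts. On non-separable data, stable cycles exist (Meng et al. 2024). In particular, two identical samples with opposite labels produce a two-cycle above step size $8$ (Liu et al. 2023; Meng et al. 2024). Chotibut et al. (2021) analyze the same scalar map in game theory. We use this known cycle as a building block. The new points are that normalization makes it a trap on separable data, and that a delayed spike leads into the trap from typical initializations.

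## 3 Problem Setup

**Dataset.** The samples are $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$. Put $\mathbf z_i=y_i\mathbf x_i$, $\boldsymbol\Sigma=\frac1n\sum_i\mathbf z_i\mathbf z_i^T$ and $\|\mathbf w\|_{\boldsymbol\Sigma}^2=\mathbf w^T\boldsymbol\Sigma\mathbf w$. The data are *separable* if some unit vector $\mathbf w^*$ has $\langle\mathbf z_i,\mathbf w^*\rangle>0$ for all $i$. Weights are nonzero vectors in the span of the data.

**Model and Risk.** With $\ell(z)=\log(1+e^{-z})$, the risk is
$$\mathcal R(\mathbf w,\alpha)=\frac1n\sum_{i=1}^n\ell(\alpha m_i),\qquad m_i=\frac{\langle\mathbf z_i,\mathbf w\rangle}{\|\mathbf w\|_{\boldsymbol\Sigma}} .$$
The training error $\mathcal E$ is the fraction of samples with $\alpha m_i\le0$. The zero predictor has risk $\log2$. Replacing each sample by the pair $(\mathbf z_i,1),(-\mathbf z_i,-1)$ centers the features and changes neither $\mathcal R$ nor $\mathcal E$.

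**Gradient Descent.** For constant $\eta,\eta_\alpha>0$, we iterate
$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla_{\mathbf w}\mathcal R_t,\qquad \alpha_{t+1}=\alpha_t-\eta_\alpha\partial_\alpha\mathcal R_t. \tag{1}$$
A superscript $+$ denotes the next iterate, and $\Delta$ denotes a one-step increment. Scale invariance gives
$$\langle\mathbf w,\Delta\mathbf w\rangle=0,\qquad \|\mathbf w^+\|^2=\|\mathbf w\|^2+\|\Delta\mathbf w\|^2. \tag{2}$$
The map $(\mathbf w,\alpha)\mapsto(-\mathbf w,-\alpha)$ preserves the predictions and commutes with (1).

## 4 Main Results

### 4.1 General Separable Data

**Theorem 1 (Condition of Recovery).** *Let the data be separable, $\eta>0$ and $0<\eta_\alpha<8$. Then $\mathcal R_t\to0$ for Lebesgue-almost every $(\mathbf w_0,\alpha_0)$.*

For $\eta_\alpha>8$, let $A$ be the unique positive solution of $4A=\eta_\alpha\tanh(A/2)$.

**Theorem 2 (Permanent Delayed Spike).** *Let $\eta_\alpha>8$, $\eta>0$, $\alpha_0\in\mathbb R$ and $\varepsilon\in(0,1)$. There is a separable dataset in $\mathbb R^3$ such that, with probability at least $1-\varepsilon$ over $\mathbf w_0\sim\mathcal N(\mathbf 0,\mathbf I_3)$, there is a time $T\ge1/\varepsilon$ with the following properties.*

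1. ***Low loss.*** *$\mathcal R_t\le\varepsilon$ for all $\varepsilon T\le t<T$, and $\mathcal E_{T-1}=0$.*
2. ***Spike.*** *$\mathcal R_T\ge1/\varepsilon$, $\|\nabla_{\mathbf w}\mathcal R_T\|\ge1/\varepsilon$ and $\mathcal E_T\ge1-\varepsilon$.*
3. ***No recovery.*** *$\mathcal R_t>\log2$ and $\mathcal E_t\ge\frac12-\varepsilon$ for every $t\ge T$. For all large $t$, the risk is within $\varepsilon$ of $\log(2\cosh(A/2))$.*

*On this dataset, $\liminf_t\mathcal R_t>\log2$ for a nonempty open set of $(\mathbf w_0,\alpha_0)$.*

We note three consequences.

- The constant $8$ in Theorem 1 cannot be increased, however small $\eta$ is.
- With a single learning rate $\eta=\eta_\alpha$, batch normalization lowers the worst-case critical learning rate of separable logistic regression from $\infty$ to $8$.
- A long stretch of low loss, even one ending at zero training error, does not certify that a run is safe.

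### 4.2 Whitened and Overparameterized Data

The dataset in Theorem 2 is ill-conditioned and has more samples than features. The next result removes both properties. In exchange, it needs a large $\eta_\alpha$, and its failure begins at the first step.

**Theorem 3 (Failure on Orthonormal Data).** *For every sufficiently large $\eta_\alpha$ there is an $n$ with the following property. Take any $n$ orthonormal feature vectors, any labels, and any $\eta,\varepsilon>0$. On a nonempty open set of initializations, $\mathcal R_0<\varepsilon$ and $\mathcal E_0=0$, but $\mathcal E_t>0$ for every $t\ge1$ and $\mathcal E_t=1-1/n$ for infinitely many $t$.*

## 5 Proof Overview

### 5.1 Recovery

When $\eta_\alpha<8$, the feedback (2) keeps $\|\mathbf w_t\|=O(B)$ as long as $|\alpha_t|=O(B)$. Suppose the scale doubles from $B$ to $2B$ while the loss stays above $|\alpha_t|^{-3}$. A perceptron argument then moves the weights by $\Omega(B^2/\log B)$, which is impossible for large $B$. So either the loss falls below $|\alpha_t|^{-3}$ at a large scale, after which it tends to zero, or the scale stays bounded. In the second case the iterates converge to a strict saddle. Appendix A gives the details.

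### 5.2 The Permanent Spike

**The dataset.** Let $n=2k+3$, $p=2k/n$, $\gamma=n^{-1/2}$ and $\delta\in[0,1]$. Define $\chi,\zeta>0$ by $2k\chi^2+5\delta^2=n=2k\gamma^2+5\zeta^2$. Consider the following vectors $\mathbf a_i=(X_i,Y_i,Q_i)$.

| Group | Number | Vectors |
|---|---|---|
| bulk | $k$ of each sign | $(\pm\chi,\gamma,0)$ |
| outliers | $2$ | $(-\delta,2\zeta,0)$ and $(2\delta,\zeta,0)$ |
| faint sample | $1$ | $(0,0,\sqrt n)$ |

Their second-moment matrix is the identity. Set $\mathbf z_i=(\lambda X_i,Y_i,bQ_i)$, so that $\boldsymbol\Sigma=\operatorname{diag}(\lambda^2,1,b^2)$. For $b>0$, the vector $(0,1,1)$ separates the data. Write $\mathbf w=(u,v,q)$.

We choose the parameters in this order: $n$ large, with $\zeta\ge100\gamma$; a bound $M\ge1$ on the initialization; $\lambda\le1/2$ small; a radius $r$ small, with $\delta=r^2$; and finally $b\to0$.

**The trap.** Write $\ell(z)=\log2-z/2+h(z)$, where $h(z)=\log\cosh(z/2)$. If $\delta=0$ and $\mathbf w$ is frozen on the $u$-axis, then $\chi\alpha$ follows the known scalar map below.

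**Lemma 4 (Scalar Cycle).** *Let $\eta_\alpha>8$. The map $z\mapsto z-\eta_\alpha h'(z)$ has the two-cycle $\{\pm A\}$, with multiplier $(1-\eta_\alpha h''(A))^2<1$. The cycle attracts all but countably many points.*

For $u>0$, put
$$\boldsymbol\psi=\frac{(v,bq)}{\lambda u},\qquad P=u^2+v^2,\qquad \tilde\psi_2=\frac{bq}{\lambda\sqrt P}.$$
For $\delta=0$ and small frozen $\boldsymbol\psi$, the implicit function theorem continues the cycle of $\alpha$ to points $a_\pm(\boldsymbol\psi)$, with $a_\pm(\mathbf 0)=\pm a$ and $a=A\sqrt p$.

**Lemma 5 (Trap).** *Let $\eta_\alpha>8$, let $n$ be large, and fix $\lambda$. For all small $r$, with $\delta=r^2$ and $0<b\le r$, two steps of (1) map the following set into itself:*
$$\mathcal B=\left\{u>0,\ \ |\psi_1|\le r,\ \ |\tilde\psi_2|\le r,\ \ |\alpha-a_+(\boldsymbol\psi)|\le r^{4/3},\ \ P\ge r^{-3/2}\right\}.$$

The scale alternates in sign, so the pull of the labels nearly cancels over two steps. What remains is a restoring force proportional to $\frac14-\frac2{\eta_\alpha}$.

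**The route into the trap.** Training first ignores the faint sample and fits the others along the $v$-axis. Put $c_0=\eta_\alpha p\gamma^2$.

**Lemma 6 (Initial Fit).** *Let $b=0$, $|u_0|\le M$ and $1/M\le v_0\le M$. If $\lambda$ is small enough, uniformly in these initial values and in $\delta$, then*
$$u_t=O(t^{-30}),\qquad v_t\to v_\infty\in[1/(2M),\,20M^3],\qquad e^{\gamma\alpha_t}\sim c_0t .$$

For $b>0$, the faint sample slowly rotates $(v,q)$ toward the $q$-axis. The rotation accelerates as $\|\mathbf w\|_{\boldsymbol\Sigma}$ shrinks, and it finally overshoots. To track it, write $(v,q)=\varrho(\sin\vartheta,\cos\vartheta)$ with $0<\vartheta<\pi$, and define
$$Z(v,q)=\varrho^2\int_0^\vartheta\sin^2 s\,ds .$$
Direct differentiation gives $\partial_qZ=q\vartheta-v<0$.

**Lemma 7 (Overshoot).** *Fix $(u_0,v_0)$ as in Lemma 6 and let $b\to0$. Outside a set of $q_0\in[-M,M]$ of measure $o(1)$, and uniformly in the remaining $q_0$, there is a time $T\to\infty$ such that:*

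1. *$\mathcal R_t=(\log2)/n+o(1)$ for $\varepsilon T\le t<T$, and $\mathcal E_{T-1}=0$;*
2. *$|u_T|\le b^{10}$, $-b^{0.09}\le v_T\le-b^{0.45}$ and $q_T\asymp1$;*
3. *$\alpha_T=\beta_b+\gamma^{-1}\log Z(v_\infty,q_0)+o(1)$, where $\beta_b\asymp\log(1/b)$ does not depend on $q_0$.*

The sign change of $v$ reverses almost every prediction. The next step is very large and points along the $u$-axis. The resulting growth of the weights is the feedback described by Gao et al. Here it freezes the wrong direction, while the scale descends into the cycle. Appendix B proves the lemmas and Theorem 2.

### 5.3 Orthonormal Data

For Theorem 3, we take a direction with one large negative margin and many small positive ones. We construct a long attracting cycle of the scale along which the weight gradients sum to zero, and we show that this balance is stable. Appendix C gives the proof.

## 6 Conclusion

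For batch-normalized logistic regression on separable data, recovery from almost every initialization is guaranteed when $\eta_\alpha<8$ and can fail permanently when $\eta_\alpha>8$. Growth of the weights controls their own effective learning rate, but it does nothing to the learning rate of the scale. We have not settled the endpoint $\eta_\alpha=8$, or the exact threshold within the class of overparameterized datasets.

## Appendix A Proof of Theorem 1

Constants may depend on the data, the learning rates and the initialization. Let
$$G=\frac1n\sum_i|\ell'(\alpha m_i)|,\qquad \pi_i=\frac{|\ell'(\alpha m_i)|}{nG},\qquad \bar{\mathbf z}=\sum_i\pi_i\mathbf z_i,\qquad \bar m=\sum_i\pi_im_i .$$
Then (1) reads
$$\Delta\alpha=\eta_\alpha G\bar m,\qquad \Delta\mathbf w=\frac{\eta\alpha G}{\|\mathbf w\|_{\boldsymbol\Sigma}}\mathbf d,\qquad \mathbf d=\bar{\mathbf z}-\bar m\frac{\boldsymbol\Sigma\mathbf w}{\|\mathbf w\|_{\boldsymbol\Sigma}}. \tag{A1}$$
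Both $\Delta\alpha$ and $\mathbf d$ are bounded. By separability, there is $c_1>0$ such that
$$|\bar m|\le c_1\quad\Longrightarrow\quad\langle\mathbf d,\mathbf w^*\rangle\ge c_1. \tag{A2}$$

**Step 1: a bound on the weights.** Suppose $|\alpha_s|\le3B$ for all $s\le t$, where $B\ge1$. Since $\frac1n\sum m_i^2=1$ and $\ell''\le1/4$, we have $\partial_\alpha^2\mathcal R\le1/4$. Also $\nabla_{\mathbf w}\partial_\alpha\mathcal R=O(B/\|\mathbf w\|)$ and $\nabla^2_{\mathbf w}\mathcal R=O(B^2/\|\mathbf w\|^2)$. By (2), the norm does not decrease along a step. As $\eta_\alpha<8$, Taylor's theorem and Young's inequality give, for $s<t$,
$$\mathcal R_{s+1}\le\mathcal R_s-c(\Delta\alpha_s)^2-\left(\frac1\eta-\frac{CB^2}{\|\mathbf w_s\|^2}\right)\|\Delta\mathbf w_s\|^2. \tag{A3}$$
Each step has length $O(B)$. Once $\|\mathbf w_s\|^2\ge2\eta CB^2$, equations (2) and (A3) bound all further growth of $\|\mathbf w\|^2$ by $2\eta\mathcal R_s=O(B)$. Hence
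$$\|\mathbf w_t\|=O(B). \tag{A4}$$

**Step 2: an absorbing region.** We claim that, for a large constant $B_0$, the conditions $|\alpha_t|\ge B_0$ and $\mathcal R_t\le|\alpha_t|^{-3}$ force the loss to tend to zero. By symmetry, take $\alpha>0$.

We use $|\ell'|\le\ell$, $\ell''\le\ell$ and $\ell(z+z')\le e^{|z'|}\ell(z)$. The step has length $O(\alpha\mathcal R)$, so each logit changes by $O(\alpha^2\mathcal R)=O(1/\alpha)$. The Hessian of $\mathcal R$ along the step is therefore $O(1/\alpha)$, and
$$\mathcal R^+\le\mathcal R-(\Delta\alpha)^2/(2\eta_\alpha).$$
For large $B_0$, every $\alpha m_i$ is at least $12$ and $G\ge\mathcal R/2$. Thus $\Delta\alpha\ge6\eta_\alpha\mathcal R/\alpha$, which gives $\mathcal R^+\le\mathcal R(1-3\Delta\alpha/\alpha)$.

So $\alpha$ increases and $\alpha^3\mathcal R$ does not, and the region is invariant. If the decreasing loss had a positive limit, $\alpha$ would be bounded while its increments stayed bounded below. This proves the claim.

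**Step 3: otherwise the scale is bounded.** Assume the trajectory never enters that region, and suppose $|\alpha_t|$ is unbounded. For large $B$, let $t_2$ be the first time with $|\alpha_t|\ge2B$. Let $t_1$ be minimal such that $|\alpha_t|\ge B$ throughout $[t_1,t_2]$. The sign of $\alpha$ is constant on this interval, say positive, and $\alpha_{t_1}\le B+O(1)$.

On this interval $G\ge(1-e^{-\mathcal R})/n\ge cB^{-3}$. Since $|\ell'(z)|\le e^{-z}$,
$$\alpha\bar m\le\sum_i\pi_i\log\frac1{nG\pi_i}\le\log\frac1G .$$
Hence $\bar m\le\epsilon_B:=C\log B/B$. Let $I_t$ be the indicator of $\bar m_t<-c_1$. Then $\Delta\alpha_t\le\eta_\alpha G_t(\epsilon_B-c_1I_t)$. Summing from $t_1$ gives
$$\sum_{t_1\le t<t_2}G_t\ge\frac{cB^2}{\log B},\qquad \sum_{t_1\le t<t'}G_t(c_1I_t-\epsilon_B)\le C\quad\text{for every }t'\le t_2 .$$
The weights $1/\|\mathbf w_t\|$ are nonincreasing. Summation by parts therefore yields
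$$\sum_{t_1\le t<t_2}\frac{G_t(c_1I_t-\epsilon_B)}{\|\mathbf w_t\|}\le C .$$
By (A1) and (A2), $\langle\Delta\mathbf w_t,\mathbf w^*\rangle\ge BG_t(c-CI_t)/\|\mathbf w_t\|$. Combining these bounds with (A4), we get
$$\langle\mathbf w_{t_2}-\mathbf w_{t_1},\mathbf w^*\rangle\ge cB\sum_{t_1\le t<t_2}\frac{G_t}{\|\mathbf w_t\|}-CB\ge\frac{c'B^2}{\log B}-CB .$$
The left side is $O(B)$ by (A4), a contradiction.

**Step 4: a bounded scale forces a strict saddle.** If $\alpha_t$ is bounded, so is $\mathbf w_t$, by (A4). Then (2) and (A3) give $\sum\|\Delta\mathbf w_t\|^2<\infty$ and $\sum(\Delta\alpha_t)^2<\infty$. Since $G_t$ is bounded below, $\sum\bar m_t^2<\infty$. Now (A1) and (A2) give $\sum\alpha_t^2<\infty$.

Let $\boldsymbol\mu=\frac1n\sum\mathbf z_i$, which is nonzero. We have $\bar{\mathbf z}_t=\boldsymbol\mu+O(|\alpha_t|)$, so $\langle\boldsymbol\mu,\mathbf w_t\rangle\to0$. The component of $\Delta\mathbf w_t$ orthogonal to $\boldsymbol\mu$ is $O(\alpha_t^2+|\alpha_t\bar m_t|)$, which is summable. Thus the iterates converge to a critical point $(\mathbf w_\infty,0)$ with $\mathbf w_\infty\ne\mathbf 0$ and $\mathbf w_\infty\perp\boldsymbol\mu$. At that point
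$$\nabla_{\mathbf w}^2\mathcal R=0,\qquad \nabla_{\mathbf w}\partial_\alpha\mathcal R=-\frac{\boldsymbol\mu}{2\|\mathbf w_\infty\|_{\boldsymbol\Sigma}}\ne\mathbf 0,$$
so the Hessian has a negative eigenvalue.

**Step 5: such trajectories form a null set.** After rescaling $\alpha$, the Jacobian of (1) at this point is symmetric and has an eigenvalue above $1$. Let $E^u$ be the span of the eigenvectors whose eigenvalues have modulus above $1$, and let $E^c$ be its orthogonal complement.

Consider two distinct orbits that stay in a sufficiently small ball around the point. If the $E^u$-component of their difference is at least as large as its $E^c$-component, this remains true and the difference grows geometrically. That is impossible. So the points whose orbits stay in the ball lie on a Lipschitz graph over a subset of $E^c$, which is a null set. Countably many such balls cover all these saddles.

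Finally, the update is real-analytic. Its Jacobian determinant tends to $1$ if we send first $\|\mathbf w\|$ and then $\alpha$ to infinity. The determinant is therefore nonzero almost everywhere, and preimages of null sets are null. Taking all iterated preimages completes the proof. ∎

## Appendix B Detailed Proof of Theorem 2

Put $\mathbf f=(\lambda u,v,bq)$, so that $\|\mathbf f\|=\|\mathbf w\|_{\boldsymbol\Sigma}$. The weight update becomes
$$\mathbf f^+=\mathbf f-\frac{\eta\alpha}{\|\mathbf f\|}\operatorname{diag}(\lambda^2,1,b^2)\left(\mathbf I-\frac{\mathbf f\mathbf f^T}{\|\mathbf f\|^2}\right)\frac1n\sum_i\ell'(\alpha m_i)\mathbf a_i. \tag{B1}$$

### B.1 Proof of Lemma 4

The map is odd. On absolute values it acts as $|g|$, where $g(z)=\eta_\alpha h'(z)-z$. On $[0,\infty)$, the function $g$ is strictly concave, with $g(0)=0$, $g'(0)>1$, $g'>-1$ and $g(A)=A$. Let $z_0>A$ be its positive zero.

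Above $z_0$, the absolute value decreases by at least $z_0$ per step. The interval $(0,z_0)$ is invariant, since there $0<g(z)<\eta_\alpha h'(z_0)=z_0$. For $z\ne A$ in this interval, the secant slope of $g$ between $z$ and $A$ lies in $(-1,1)$. The upper bound follows by comparison with the secant between $0$ and $A$. Thus $|g(z)-A|<|z-A|$, and likewise $|g'(A)|<1$. Every orbit therefore converges to the cycle unless it hits $0$. The map is finite-to-one, so only countably many orbits do. ∎

### B.2 Proof of Lemma 5

For $u>0$, the risk equals
$$\Phi(\boldsymbol\psi,\alpha)=\frac1n\sum_i\ell\left(\alpha\,\frac{X_i+Y_i\psi_1+Q_i\psi_2}{\sqrt{1+\|\boldsymbol\psi\|^2}}\right).$$
Let $s=\eta/f_1^2$, and let $\nabla=(\partial_1,\partial_2)$ act on $\boldsymbol\psi$. Then
$$f_1^+=f_1\left(1+s\lambda^2\langle\boldsymbol\psi,\nabla\Phi\rangle\right),\qquad f_2^+=f_2-f_1s\,\partial_1\Phi,\qquad f_3^+=f_3-f_1sb^2\,\partial_2\Phi. \tag{B2}$$

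**The averaged gradient.** First take $\delta=0$. Let $\boldsymbol\nu=\frac1n\sum(Y_i,Q_i)^T$, so that $\nu_1>0$ and $\|\boldsymbol\nu\|=O(n^{-1/2})$. We have
$$\Phi=\log2-\frac{\alpha\langle\boldsymbol\nu,\boldsymbol\psi\rangle}{2\sqrt{1+\|\boldsymbol\psi\|^2}}+H(\boldsymbol\psi,\alpha),$$
where $H$ is the average of the $h$-terms. It is even in $\alpha$. It is also even in $\boldsymbol\psi$, by the symmetry $X\mapsto-X$.

The cycle equation gives $\partial_\alpha H(\mathbf 0,a)=2a/\eta_\alpha$. Also $\partial^2_\alpha H(\mathbf 0,a)=h''(A)$, and direct differentiation gives
$$\nabla^2H(\mathbf 0,a)=a^2\operatorname{diag}\left(p\gamma^2h''(A)+\frac{1-p\gamma^2}4,\ \frac14\right)-\frac{2a^2}{\eta_\alpha}\mathbf I .$$
The values of $\partial_\alpha\Phi$ sum to zero over the cycle. Differentiating this identity at $\boldsymbol\psi=\mathbf 0$ gives $\nabla a_++\nabla a_-=\boldsymbol\nu/h''(A)$. Hence $\sum_\pm(\nabla\Phi)(\boldsymbol\psi,a_\pm(\boldsymbol\psi))$ vanishes at $\mathbf 0$, and its Jacobian there is
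$$\mathbf J=2\nabla^2H(\mathbf 0,a)-\frac{\boldsymbol\nu\boldsymbol\nu^T}{2h''(A)}=j\mathbf I+O(1/n),\qquad j=A^2\left(\frac12-\frac4{\eta_\alpha}\right)>0 .$$
Fix $n$ so large that $\|\mathbf J-j\mathbf I\|_{\infty\to\infty}\le j/4$.

**Invariance.** Now let $\delta=r^2$ and start in $\mathcal B$. Constants are independent of $r$ and $b$. The change of $\delta$ perturbs $\Phi$ and its derivatives by $O(r^2)$. We have $s\asymp1/P=O(r^{3/2})$ and $\tilde\psi_2=\psi_2/\sqrt{1+\lambda^2\psi_1^2}$.

By (B2), one step multiplies $f_1$ by $1+O(sr)$, changes $\psi_1$ by $O(s)$, and changes $\psi_2$ by $O(sr)$. So the sum $\boldsymbol\Gamma$ of $\nabla\Phi$ over the two steps equals $\mathbf J\boldsymbol\psi+O(r^{4/3})$. In particular,
$$|\psi_i|\ge r/2\quad\Longrightarrow\quad\operatorname{sign}(\psi_i)\,\Gamma_i\ge jr/5. \tag{B3}$$
We check the four remaining constraints after two steps.

*The scale.* The deviation $e=\alpha-a_+(\boldsymbol\psi)$ becomes $(1-\eta_\alpha h''(A))^2e+O(r^{3/2})$. Its modulus stays at most $r^{4/3}$.

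*The coordinate $\psi_1$.* It becomes $\psi_1-s(\Gamma_1+O(r^{3/2}))$. If $|\psi_1|\ge r/2$, its modulus decreases by (B3). Otherwise the change is too small to leave $[-r,r]$.

*The norm $P$.* By (2), a single step gives
$$\Delta P=(\Delta u)^2+(\Delta v)^2-2q\Delta q\ge\eta s(\partial_1\Phi)^2+2\eta\psi_2\partial_2\Phi .$$
Since $|\partial_1\Phi|=a\nu_1/2+O(r)$, the two-step increment of $P$ is at least
$$cs+2\eta\psi_2\Gamma_2\ge cs-Cr^2. \tag{B4}$$
This is positive when $P\le2r^{-3/2}$. For larger $P$, a decrease of $Cr^2$ cannot violate the constraint.

*The coordinate $\tilde\psi_2$.* If $|\tilde\psi_2|\ge r/2$, then $P$ increases by (B3) and (B4). Meanwhile $f_3$ changes by $-f_1sb^2(\Gamma_2+O(sr))$, so $|q|$ decreases. Hence $|\tilde\psi_2|$ decreases. Otherwise its change is $O(s)=o(r)$. ∎

### B.3 Proof of Lemma 6

For $v>0$, write $\mathcal R=F(\xi,\tau,\alpha)$ with $\xi=\lambda u/v$ and $\tau=bq/v$. The update is
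$$\Delta u=-\frac{\eta\lambda F_\xi}v,\qquad \Delta v=\frac{\eta(\xi F_\xi+\tau F_\tau)}v,\qquad \Delta q=-\frac{\eta bF_\tau}v. \tag{B5}$$
Here $b=0$, so $\tau=0$. We show by induction that $|u|\le2M$ and $v\ge1/(2M)$.

These bounds give $\xi=O(\lambda)$. For small $\lambda$, the bulk margins $m_\pm=(\gamma\pm\chi\xi)/\sqrt{1+\xi^2}$ are then at least $\gamma/3$, and the outlier margins are at least $50\gamma$. Thus $\alpha$ increases and exceeds $1$ after boundedly many steps. During those steps $(u,v)$ moves by $O(\lambda)$.

From then on, put $E=e^{-\gamma\alpha}$ and $g_\pm=|\ell'(\alpha m_\pm)|$. We have $\Delta\alpha\asymp g_++g_-\ge cE$, and $\Delta\alpha$ is bounded. Hence $\alpha_t\to\infty$ and $\sum_tE_t^2\le C\sum_tE_t\Delta\alpha_t\le C'$. The bulk contributes
$$\frac{p\alpha}{2(1+\xi^2)^{3/2}}\big[\chi(g_--g_+)+\gamma\xi(g_++g_-)\big]$$
to $F_\xi$. Both terms have the sign of $\xi$, so this equals $\Lambda\xi$ with $c\alpha\Delta\alpha\le\Lambda\le C$. The outliers contribute $O(E^{40})$. Therefore
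$$u^+=\left(1-\frac{\eta\lambda^2\Lambda}{v^2}\right)u+O(\lambda E^{40}),\qquad v^+\ge v-O(\lambda E^{40}).$$
For small $\lambda$, the factor multiplying $u$ lies in $[0,1]$. Summing the errors closes the induction and gives $\sum|\Delta u_t|\le3M$. Since $v\Delta v=-u\Delta u$, the sequence $v_t$ converges to a limit in the stated interval.

For $U=|u|E^{-30}$ we now have
$$U^+\le Ue^{(30\gamma-c\lambda^2\alpha)\Delta\alpha}+O(E^{10}),$$
so $U$ is bounded. Thus $\alpha\xi\to0$ and $\Delta\alpha\sim\eta_\alpha p\gamma E$. The increments of $e^{\gamma\alpha_t}$ tend to $c_0$, which proves the remaining claims. ∎

### B.4 Proof of Lemma 7

All estimates are uniform in $q_0\in[-M,M]$. A dot denotes $\partial/\partial q_0$, and $L=\log(1/b)$.

For fixed $t$, the iterate is smooth in $(b,q_0)$ near $b=0$. At $b=0$ we have $q_t=q_0$, and the other coordinates do not depend on $q_0$. Choose $t_1=t_1(b)\le L$ tending to infinity so slowly that the state at time $t_1$, and its derivative in $q_0$, are within $t_1^{-30}$ of their values at $b=0$.

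Let $t_2$ be the first later time with $v_t<b^{0.3}$. Let $T$ be the first time after $t_1$ with $v_t\le b^{0.45}$. We prove by induction that, for $t_1\le t<T$,
$$\begin{gathered}t\le1/b,\qquad v_t\ge t^{-0.48},\qquad |u_t|\le t^{-20},\\ \alpha_t=\gamma^{-1}\log(c_0t)+o(1),\qquad \varrho_t=\varrho_{t_1}+o(1),\qquad \vartheta_t\le\vartheta_{t_1}+o(1).\end{gathered}\tag{B6}$$
In the induction hypothesis, each $o(1)$ is replaced by a small fixed constant. The hypothesis implies $\alpha\tau=o(1)$, $E\asymp1/t$, $v\asymp\vartheta$ and $Z\asymp v^3$. It also implies that $v\asymp1$ when $q\le0$, and that $q\asymp1$ when $v$ is small.

**Step 1: the effect of $u$ is negligible.** The bulk and faint terms of $F$ are even in $\xi$. So $F_\xi(0,\tau,\alpha)$ and its first two derivatives come only from the outliers, and they are $O(t^{-40})$. Taylor expansion in $\xi$ shows that
$$\text{all first and second partials of }\ \mathcal R(u,v,q,\alpha)-\mathcal R(0,v,q,\alpha),\ \text{ except }\partial_u^2,\text{ are }O(t^{-15}). \tag{B7}$$
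Indeed, each term retains a factor $|u|$ or $t^{-40}$, multiplied by at most $C\alpha^4v^{-4}$.

**Step 2: the rotation.** At $u=0$, equation (B5) gives
$$\Delta(v,q)=\omega\,(-q,v),\qquad \omega=-\frac{\eta bF_\tau}{v^2}=\frac{\eta b\alpha}{2\sqrt n\,v^2}\big(1+O(\alpha|\tau|)\big). \tag{B8}$$
Thus $\vartheta^+=\vartheta-\arctan\omega$ and $\varrho^+=\varrho\sqrt{1+\omega^2}$.

Use the coordinates $(Z,\varrho,\alpha)$. Write $O^1(W)$ for a function that is $O(W)$ together with its derivatives $Z\partial_Z$, $\partial_\varrho$ and $\partial_\alpha$. Note that $\partial_Zv=q/v^2$ and $\partial_\varrho v=O(v)$.

For $t<t_2$ we have $\omega/v=O(Lb^{0.1})$. Expanding the integral that defines $Z$ gives $Z^+=Z-\omega v^2+O^1(\omega^2v)$. Up to the errors in (B7), we obtain
$$\begin{gathered}Z^+=Z-\frac{\eta b\alpha}{2\sqrt n}+O^1\!\left(\frac{b^2\alpha^2}{v^3}\right),\\ \varrho^+=\varrho+O^1(b/v),\qquad \alpha^+=g(\alpha)+O^1(b/v).\end{gathered}\tag{B9}$$
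Here $g(\alpha)=\alpha-\eta_\alpha F_\alpha(0,0,\alpha)$. For large $\alpha$ it satisfies $0\le g'\le1$ and $e^{\gamma g(\alpha)}=e^{\gamma\alpha}+c_0+o(1)$. The formula for $\alpha^+$ holds for all $t<T$.

Up to time $b^{-0.95}$, the point $(v,q)$ moves by $o(1)$. From then until $t_2$, each step decreases $Z$ by an amount $\asymp bL$, which is $o(Z)$. Hence $t_2=O(1/(bL))$. Comparison with integrals in $Z$ gives, for $t\le t_2$,
$$\sum_{s=t_1}^{t-1}\frac b{v_s}=O\!\left(\frac1L\right),\qquad \sum_{s=t_1}^{t-1}\frac b{v_s^4}=O\!\left(\frac1{Lv_t}\right),\qquad \sum_{s=t_1}^{t-1}\frac{b^2\alpha_s^2}{v_s^6}=O(Lb^{0.1}). \tag{B10}$$

For $t_2\le t<T$, each step decreases $v$ by at least $cb^{0.4}$, and $\omega=O(Lb^{0.1})$. Telescoping (B8) gives
$$T-t_2=O(b^{-0.1}),\qquad \sum_{t_2\le t<T}\omega_t=o(1),\qquad \sum_{t_2\le t<T}\frac b{v_t}=o(1). \tag{B11}$$

These estimates hold on every initial segment on which the hypothesis holds. They prove all parts of (B6) except the bound on $u$. For the lower bound on $v$, use $v\asymp1$ before time $b^{-0.95}$ and $t^{-0.48}<b^{0.45}$ afterwards. For $\alpha$, compare with the orbit of the nonexpansive map $g$.

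**Step 3: closing the induction.** For $|u|\le t^{-20}$, the bulk and the faint sample give
$$F_{\xi\xi}=(1+o(1))\,p\chi^2\alpha^2E+(1+o(1))\frac{\alpha\tau}{2\sqrt n}.$$
If $\tau<0$, then $|\tau|=O(b)=O(1/t)$, so the first term dominates. Thus $F_{\xi\xi}\ge c\log^2t/t$ in all cases.

If $t+1<T$, then $v_{t+1}>0$, so $\omega q/v\le1+o(1)$. Also $\alpha^2E/v^2=o(1)$ by (B6). Since $\lambda\le1/2$,
$$0\le\frac{\partial u^+}{\partial u}=1-\frac{\eta\lambda^2F_{\xi\xi}}{v^2}\le1-\frac{c\log^2t}t. \tag{B12}$$
It follows that $|u_{t+1}|\le(1-c\log^2t/t)\,t^{-20}+O(t^{-39})\le(t+1)^{-20}$. This completes the proof of (B6).

**Step 4: sensitivity to $q_0$.** Let $V=|\dot\varrho|+|\dot\alpha|+|\dot u|$. At time $t_1$ we have $V=O(1)$ and $-\dot Z\asymp1$, because $\partial_qZ<0$. For $t<t_2$, equations (B7), (B9) and (B12) give
$$\begin{aligned}V^+&\le\left(1+Cb/v+Ct^{-10}\right)V+C\left(b/v^4+t^{-10}\right)|\dot Z|,\\ |\dot Z^+-\dot Z|&\le C\left(b+t^{-10}\right)V+C\left(b^2\alpha^2/v^6+t^{-10}\right)|\dot Z|.\end{aligned}$$
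While $\dot Z$ stays bounded, the first inequality and (B10) give $V_t=O(1/v_t)$. The second then shows that the total change of $\dot Z$ is $o(1)$. So $-\dot Z\asymp1$ up to time $t_2$. Since $v_{t_2}\sim b^{0.3}$, at that time
$$\dot v\le-cb^{-0.6},\qquad W:=|\dot q|+|\dot\alpha|+|\dot u|=O(b^{-0.3}).$$

For $t_2\le t<T$, we have $\partial_v\omega=-(2+o(1))\omega/v$, while $\partial_q\omega$ and $\partial_\alpha\omega$ are $O(\omega)$. The errors in (B7) are $o(\omega)$. As long as $W\le|\dot v|$, it follows that
$$\dot v^+=\left(1+(2+o(1))\frac{\omega q}v\right)\dot v,\qquad W^+\le W+C\omega|\dot v| .$$
We use the second inequality only when $t+1<T$, where (B12) applies. Thus $|\dot v|$ increases, and (B11) keeps $W/|\dot v|=o(1)$. We conclude that
$$\dot v_t\le-cb^{-0.6}\qquad\text{for }t_2\le t\le T. \tag{B13}$$

**Step 5: the exceptional set.** Let $\mathcal I_t=\{q_0\in[-M,M]:T\ge t\}$. On $\mathcal I_t$, the function $v_t$ is smooth, and (B13) holds wherever $v_t<b^{0.3}$. By induction on $t$, each $\mathcal I_t$ is therefore an interval. Its subset $\{|v_t|\le b^{0.45}\}$ is an interval of length $O(b^{1.05})$. Summing over $t\le1/b+1$ shows that $v_T<-b^{0.45}$ outside a set of measure $O(b^{0.05})$.

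The other bounds in item 2 follow from (B6)–(B8), since $T\ge b^{-0.95}$ and $\omega_{T-1}=O(Lb^{0.1})$.

For $t_1\le t<T$, the logit of the faint sample is $o(1)$ and has the sign of $q_t$. All other values of $\alpha m_i$ tend to $+\infty$. Since $t_1\le\varepsilon T$ and $q_{T-1}>0$, item 1 follows.

Finally, summing (B9) and using (B11) gives
$$T\log T\sim\frac{2\sqrt n\,\gamma\,Z(v_\infty,q_0)}{\eta b}.$$
Substituting into $\alpha_T=\gamma^{-1}\log(c_0T)+o(1)$ proves item 3. ∎

### B.5 Completion of the Proof

Take $n$ large enough for Lemma 5, and such that $3(1+h(A))/n<\varepsilon/2$. Choose $M$ so that $|u_0|,|q_0|\le M$ and $1/M\le|v_0|\le M$ hold with probability at least $1-\varepsilon/3$. By the sign symmetry we may assume $v_0>0$, provided $\lambda$ is chosen to work for both $\alpha_0$ and $-\alpha_0$. Fix $(u_0,v_0)$ and apply Lemma 7. It gives item 1 of the theorem.

**The spike.** At time $T$ we have $\mathbf f/\|\mathbf f\|=(0,-1,0)+O(b^{0.55})$. Every sample except the faint one has $\alpha m_i\to-\infty$. Hence $\mathcal E_T=1-1/n$ and $\mathcal R_T\to\infty$.

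The first coordinate of $\frac1n\sum\ell'(\alpha m_i)\mathbf a_i$ is $-\delta/n+o(1)$. Put $D=\eta\alpha_T/\|\mathbf f_T\|$, so that $D\ge b^{-0.09}$. Then (B1) gives
$$\mathbf f_{T+1}=\Big(D\lambda^2\big(\delta/n+o(1)\big),\ \ O(b^{0.09}+Db^{0.55}),\ \ O(b+Db^2)\Big).$$
In particular $\|\nabla_{\mathbf w}\mathcal R_T\|\to\infty$, which completes item 2. At time $T+1$ we have $u>0$, both $\boldsymbol\psi$ and $s$ are $O(b^{0.18})$, and
$$\alpha_{T+1}=\alpha^\circ(q_0)+o(1),\qquad \alpha^\circ(q_0)=\beta_b-\eta_\alpha\nu_1+\gamma^{-1}\log Z(v_\infty,q_0).$$

**The descent of the scale.** During the next $O(L)$ steps, $\alpha$ and $\nabla\Phi$ are $O(L)$. By (B2), $\boldsymbol\psi$ and $s$ remain $O(b^{0.17})$. Hence
$$\alpha^+=\varphi_\delta(\alpha)+O(b^{0.16}),\qquad \varphi_\delta(\alpha):=\alpha-\eta_\alpha\partial_\alpha\Phi(\mathbf 0,\alpha). \tag{B14}$$
Choose $K$, independently of $\delta$, so that on $[K-1,\infty)$ we have $0\le\varphi_\delta(\alpha)\le\alpha-c$ and $\frac12\le\varphi_\delta'\le1$. The $\varphi_\delta$-orbit of $\alpha^\circ$ first enters $[0,K]$ after $O(L)$ steps, at a point $\alpha^\dagger(q_0)$. By (B14) and nonexpansiveness, the true scale follows this orbit to within $o(1)$.

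We claim that $\alpha^\dagger$ maps Lebesgue measure on $[-M,M]$ to a measure whose density is bounded independently of $\delta,b,u_0,v_0$. First, $|d\alpha^\circ/dq_0|$ is bounded above and below, by the range of $v_\infty$ in Lemma 6. Second, $1-\varphi_\delta'=\eta_\alpha\partial_\alpha^2\Phi(\mathbf 0,\cdot)$ is decreasing on $[0,\infty)$ and has integral at most $\eta_\alpha/2$. Its sum along the descending orbit is thus bounded, so the product of the derivatives is bounded below. Third, the orbits start a bounded distance apart and do not separate, so the entry time takes boundedly many values. This proves the claim.

By Lemma 4, the basin of the cycle $\{\pm a\}$ under $\varphi_0$ is open and has full measure. Choose a compact subset $\mathcal K\subset[0,K]$ of the basin such that $\{q_0:\alpha^\dagger\notin\mathcal K\}$ has measure at most $\varepsilon/3$. By the claim, this can be done before choosing $r$. The $\varphi_0$-orbits from $\mathcal K$ avoid some interval $(-2\kappa,2\kappa)$. In bounded time they reach a fixed neighborhood of $a$ on which $\varphi_0\circ\varphi_0$ contracts.

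We have $\varphi_\delta=\varphi_0+O(r^2)$. So, for small $r$ and then small $b$, the true scale keeps $|\alpha|\ge\kappa$ and comes within $O(r^2)$ of $a$. The number of additional steps does not depend on $b$. At that time the state lies in the interior of $\mathcal B$.

**No recovery.** From time $T+1$ until entry into $\mathcal B$,
$$\mathcal R\ge\log2+p\,h(\chi\alpha)-\frac{\delta|\alpha|}{2n}-o(1)>\log2 ,$$
because $h(\chi\alpha)\ge c_\kappa|\alpha|$ for $|\alpha|\ge\kappa$ and $\delta$ is small. After entry, Lemma 5 gives $\boldsymbol\psi=O(r)$ and $|\alpha|=a+O(r)$ forever. Therefore $\mathcal R=\log2+p\,h(A)+O(r)$. In both periods the two halves of the bulk have opposite logit signs, so $\mathcal E\ge k/n$. This proves item 3.

For each fixed $(u_0,v_0)$, the excluded $q_0$ have measure at most $\varepsilon/3+o(1)$. By the reverse Fatou lemma, the total failure probability is at most $2\varepsilon/3+o(1)$. Fix $b$ small enough. Entering the interior of $\mathcal B$ at a given time is an open condition on $(\mathbf w_0,\alpha_0)$, which proves the last assertion. ∎

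## Appendix C Detailed Proof of Theorem 3

Notation in this appendix is local, and $\sigma(x)=1/(1+e^{-x})$.

**Step 1: a balanced cycle for a limiting map.** For $h,P>0$, put $H=hP$ and $Q=hP^2$, and define
$$f(x)=x-H\,\mathbf 1_{\{x>0\}}+Q\sigma(-x).$$
For a cycle of $f$, let $\Psi$ be the sum of $x\sigma(-x)$ over its points. We construct parameters with $P>1$ and a cycle that avoids $0$, contains a negative point and has multiplier zero. Continued in $P$ at fixed $h$, it will satisfy
$$\Psi=0,\qquad d\Psi/dP<0. \tag{C1}$$

For $(x_0,x_1)\in[10,20]\times[-1,0]$, set
$$Q=1/\sigma'(x_0),\qquad H=x_0+1/\sigma(x_0)-x_1 .$$
These determine $h$ and $P=Q/H>1$. We have $f'(x_0)=0$ and $f(x_0)=x_1$, and $f$ increases on $[x_0,\infty)$.

Define a backward orbit in that half-line by $v_0=x_0$ and $f(v_{j+1})=v_j$. Its increments lie in $[x_0,H]$, and $H\le x_0+3$. With $K=10^4$, consider the continuous functions
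$$F_1=x_1+Q\sigma(-x_1)-v_K,\qquad F_2=x_1\sigma(-x_1)+\sum_{j=0}^Kv_j\sigma(-v_j).$$
Their signs on the boundary of the rectangle are as follows.

- At $x_0=10$, we have $F_1\le2e^{10}-10(K+1)<0$.
- At $x_0=20$, we have $F_1\ge e^{20}/2-1-23(K+1)>0$.
- At $x_1=-1$, we have $F_2\le-\frac12+\sum_{j\ge1}10je^{-10j}<0$.
- At $x_1=0$, we have $F_2>0$.

By the Poincaré–Miranda theorem, two continuous functions with these boundary signs have a common zero. At that zero $x_1<0$, and $x_1\to v_K\to\dots\to v_0\to x_1$ is a cycle with multiplier zero and $\Psi=0$.

Continue this cycle in $P$, and let a dot denote $P\,d/dP$. Then $\dot H=H$ and $\dot Q=2Q$. Since $f'(v_0)=0$ and $f'(x_1)<0$,
$$\dot x_1=-H+\frac2{\sigma(x_0)}<0,\qquad \dot v_K=f'(x_1)\dot x_1+2Q\sigma(-x_1)>2v_K\ge2(K+1)x_0 .$$
For $j\ge1$ we have $1-2e^{-10j}\le f'(v_j)\le1$ and $\dot v_{j-1}\ge f'(v_j)\dot v_j-H$. Therefore every $\dot v_j$ is at least $0.99\,\dot v_K-KH>0$. The function $x\sigma(-x)$ is increasing at $x_1$ and decreasing at each $v_j$. This proves (C1).

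**Step 2: transfer to finite data.** Let $N=\lfloor\eta_\alpha/h\rfloor$ and $n=N+1$. Use the $\mathbf z_i$ as an orthonormal basis, and consider directions $\mathbf w\propto(-1,c_1,\dots,c_N)$. With $a=\alpha\sqrt n/\sqrt{1+\|\mathbf c\|^2}$,
$$n\mathcal R=\ell(-a)+\sum_i\ell(ac_i),\qquad n\,\partial_{c_i}\mathcal R=-a\sigma(-ac_i)-\frac{c_iD}{1+\|\mathbf c\|^2}, \tag{C2}$$
where $D=a\sigma(a)-\sum_iac_i\sigma(-ac_i)$.

On the line $c_i=P/N$, put $x=aP/N$. With the direction frozen, the scale update is
$$x^+=x-\frac{\eta_\alpha P/N}{1+P^2/N}\big[\sigma(Nx/P)-P\sigma(-x)\big].$$
As $\eta_\alpha\to\infty$, this converges to $f$ in $C^1$ in $(x,P)$, locally away from $x=0$. In the same sense, $(P/N)\,n\,\partial_{c_i}\mathcal R\to-x\sigma(-x)$.

For large $\eta_\alpha$, the implicit function theorem and (C1) now give a value $P_N>1$ with two properties. The frozen scale map has an attracting cycle, and the sum of $\nabla_{\mathbf c}\mathcal R$ over this cycle vanishes. Let $\hat{\mathbf w}$ be the corresponding unit direction, and continue the cycle to all nearby directions.

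By permutation symmetry, the Jacobian of the summed gradient is a linear combination of $\mathbf I$ and $\mathbf 1\mathbf 1^T$. Its eigenvalue along $\mathbf 1$ is positive by (C1). A perturbation orthogonal to $\mathbf 1$ leaves the cycle, $a$ and $D$ unchanged to first order. So, by (C2), the other eigenvalue is
$$\frac1n\sum_{\text{cycle}}\left[a^2\sigma'(x)-\frac D{1+P_N^2/N}\right].$$
It is positive for large $N$, because $a^2\sigma'(x)\asymp N^2$ and $D=O(N)$. The metric of the sphere has the same symmetry. Hence the Jacobian $\mathbf J$ of the summed spherical gradient is symmetric and positive definite.

**Step 3: an invariant neighborhood.** Let $\boldsymbol\psi$ be coordinates on the sphere that are centered and orthonormal at $\hat{\mathbf w}$. Let $e$ be the deviation of $\alpha$ from a chosen point of the continued cycle, and let $s=\eta/\|\mathbf w\|^2$. On the set
$$\|\boldsymbol\psi\|\le r,\qquad |e|\le r^{4/3},\qquad s\le r^{3/2},$$
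one period of (1) acts by
$$\boldsymbol\psi\mapsto\boldsymbol\psi-s\big(\mathbf J\boldsymbol\psi+O(r^{4/3})\big),\qquad e\mapsto\theta e+O(r^{3/2}),$$
where $\theta$ is the multiplier of the cycle and $|\theta|<1$. Also $s$ does not increase, by (2). For small $r$, the norm of $\boldsymbol\psi$ decreases when it is at least $r/2$, and otherwise it changes by $o(r)$. The set is therefore invariant under one period.

Near $\hat{\mathbf w}$, one margin is negative and the other $N$ are positive. So $\mathcal E>0$ for every value of $\alpha$. At the negative point of the cycle, $\mathcal E=1-1/n$.

**Step 4: entry from low loss.** The frozen scale map at $\hat{\mathbf w}$ is continuous and has bounded displacement. It has a unique fixed point, and it moves every larger point downward. Starting from the largest point of the cycle, the intermediate value theorem gives an increasing sequence of successive preimages. The sequence is unbounded, since a finite limit would be another fixed point. So arbitrarily large values of $\alpha$ reach the cycle in finitely many steps.

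Take $\mathbf w_0=\rho\,(P_N,1,\dots,1)$ with $\rho>0$. This vector separates the data and is orthogonal to $\hat{\mathbf w}$. The value $\alpha_1$ does not depend on $\rho$. It is continuous in $\alpha_0$ and differs from $\alpha_0$ by a bounded amount. We can thus choose $\alpha_0>0$ so that $\mathcal R_0<\varepsilon$ and $\alpha_1$ is one of the preimages above.

By symmetry and (2), $-\nabla_{\mathbf w}\mathcal R_0$ is parallel to $\hat{\mathbf w}$. Let $m$ be the common margin of the last $N$ samples at $\mathbf w_0$. The coefficient of $\hat{\mathbf w}$ has the sign of
$$P_N\,\sigma(-\alpha_0m)-\sigma(-\alpha_0P_Nm)>0,$$
and it is proportional to $1/\rho$. As $\rho\to0$, the direction of $\mathbf w_1$ therefore tends to $\hat{\mathbf w}$, and $\|\mathbf w_1\|\to\infty$.

For small $\rho$, the trajectory stays near $\hat{\mathbf w}$ from time $1$ onward and enters the interior of the set in Step 3 after finitely many steps. By continuity, the same holds on a neighborhood of $(\mathbf w_0,\alpha_0)$. ∎

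## References

Arora S, Li Z, Lyu K (2019) Theoretical analysis of auto rate-tuning by batch normalization. ICLR. arXiv:1812.03981

Cai Y, Li Q, Shen Z (2019) A quantitative analysis of the effect of batch normalization on gradient descent. ICML. arXiv:1810.00122

Cao Y, Zou D, Li Y, Gu Q (2023) The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. COLT. arXiv:2306.11680

Chotibut T, Falniowski F, Misiurewicz M, Piliouras G (2021) Family of chaotic maps from game theory. Dynamical Systems 36

Chowdhery A, Narang S, Devlin J, et al (2023) PaLM: Scaling language modeling with pathways. JMLR 24(240):1–113

Gao P, Fang W, Zheng Y, Zou D (n.d.) On the loss spike in training linear models with normalization layers. Manuscript

Gao P, Fang W, Zheng Y, Zou D (2026) A mechanism study of delayed loss spikes in batch-normalized linear models. arXiv:2604.16809

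Lee JD, Simchowitz M, Jordan MI, Recht B (2016) Gradient descent only converges to minimizers. COLT

Li X, Zhou Z, Xu ZQJ (2026) Weight-norm criticality: A mechanism for loss spikes induced by the normalization and weight decay. arXiv:2607.21005

Li Z, Arora S (2020) An exponential learning rate schedule for deep learning. ICLR. arXiv:1910.07454

Liu C, Huang W, Xu RYD (2023) Implicit bias of deep learning in the large learning rate phase: A data separability perspective. Applied Sciences 13

Lobacheva E, Kodryan M, Chirkova N, Malinin A, Vetrov D (2021) On the periodic behavior of neural network training with batch normalization and weight decay. NeurIPS. arXiv:2106.15739

Lyu K, Li J (2020) Gradient descent maximizes the margin of homogeneous neural networks. ICLR

Meng SY, Orvieto A, Cao DY, De Sa C (2024) Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033

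Molybog I, Albert P, Chen M, et al (2023) A theory on Adam instability in large-scale machine learning. arXiv:2304.09871

Novikoff ABJ (1962) On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata

Wen H, Wen K, Teng J (2026) Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459

Wu DX, Yun C, Sra S (2023a) On the training instability of shuffling SGD with batch normalization. ICML. arXiv:2302.12444

Wu J, Braverman V, Lee JD (2023b) Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS

Wu J, Bartlett PL, Telgarsky M, Yu B (2024) Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT. arXiv:2402.15926
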